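# The minimax limit of order determination without an eigenvalue gap in Gaussian principal components

Claude

*Autonomous unpublished manuscript*

## 1 Introduction of the problem

**The problem.** The consistency theorem of Luo & Li (2016) for the ladle estimator concerns one fixed matrix in one fixed dimension. We ask how far such a guarantee can be made uniform, by the ladle or by any other method.

We work with their first example, principal component analysis. Let $X_1,\dots,X_n$ be i.i.d. $N(0,\Sigma)$, where $\Sigma=I_p+M$ and

$$M\in\mathcal M(p,r)=\{M:\ 0\preceq M\preceq I_p,\ \operatorname{rank}M\le r\},\qquad 1\le r\le p-1 .$$

The choice $r=p-1$ restricts the rank only by making $M$ singular. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $M$, let $d$ be its rank, and let $B_k$ hold its first $k$ eigenvectors.

The rank cannot be recovered uniformly, because $\lambda_d$ may be arbitrarily small. But a procedure that reports an order $k\in\{0,\dots,p-1\}$ and a $p\times k$ orthonormal matrix $B$ can still be asked for two things.

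- **Nothing large is discarded.** The first omitted eigenvalue $\lambda_{k+1}$ should be small.
- **What is kept is right.** The discrepancy $D(B,B_k)=1-|\det(B^{\mathsf T}B_k)|$ should be small. We put $D=0$ when $k=0$. When $\lambda_k=\lambda_{k+1}$ we take the worst version of $B_k$, which gives $D=1$.

These are the population counterparts of the two ingredients of the ladle. Define the loss and the minimax risk by

$$\ell(k,B)=\lambda_{k+1}+D(B,B_k),\qquad R(n,p,r)=\inf_{(\hat k,\hat B)}\ \sup_{M\in\mathcal M(p,r)}\mathbb E\,\ell(\hat k,\hat B).$$

Overestimating $d$ costs $1$ and underestimating it costs at least $\lambda_d$. Thus, for a fixed $M$, vanishing risk implies $\mathrm{pr}(\hat k=d)\to1$.

**The answer.** We find the order of $R$ for all $n,p,r$. For $r=p-1$, the risk tends to zero if and only if $p^2\log p=o(n)$. If in addition $p\to\infty$, then

$$R(n,p,p-1)\sim\Big(\frac{9\,p^2\log p}{8n}\Big)^{1/3}.$$

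The ladle, taken without its rescaling and with one small extra term, attains this constant. When $p\le n^{1/12}$, it is asymptotically minimax without the extra term.

## 2 Previous solutions I: estimating the rank

- **Bootstrap variation and the ladle.** Ye & Weiss (2003) judged a candidate order by the bootstrap variation of its eigenspace. Luo & Li (2016) added the scree plot to this variation.
- **Growing dimension.** Bai, Choi & Fujikoshi (2018) study information criteria in spiked models, and Radojicic & Virta (2025) study predictor augmentation. Chandak & Yun (2026) select the dimension by subspace alignment and obtain vanishing regret over a finite set of candidates.
- **Pros and cons.** Pros: these results identify the selected order. Cons: they need conditions on the spikes, and so give no guarantee for an arbitrary spectrum with many crowded eigenvalues.

## 3 Previous solutions II: estimating an eigenspace of given order

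For a prescribed $k$, the accuracy of eigenspace estimation is governed by

$$A_k=\sum_{i\le k<j}a_{ij},\qquad a_{ij}=\frac{\mu_i\mu_j}{n(\lambda_i-\lambda_j)^2},\qquad \mu_i=1+\lambda_i .$$

We put $A_0=0$, and $A_k=\infty$ when $\lambda_k=\lambda_{k+1}$.

- **Lower bounds.** Cai, Ma & Wu (2013) treat two groups of eigenvalues, an example we reuse. Wahl (2021) treats general spectra by a van Trees inequality with the Haar prior. Our Lemma 1 adapts his idea to the determinant and makes it conditional on the data.
- **Upper bounds and the bootstrap.** Jirak & Wahl (2022) expand spectral projectors using a weighted norm of the perturbation, a device we borrow. Their general Frobenius remainder bound carries the factor $\min(k,p-k)$. We need one without it. Reiß & Wahl (2020) avoid gap conditions by using the reconstruction error, which does not control $D$.
- **The logarithm.** For regularly spaced eigenvalues, $A_k$ contains a logarithm of the dimension. This is the orthogonality catastrophe of Anderson (1967), which Allez & Bouchaud (2012) discuss for random perturbations.
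- **Pros and cons.** Pros: the dependence on the spectrum is explicit. Cons: $k$ is fixed in advance. These results do not say how good the best $k$ must be, or what it costs to find it.

## 4 New method: the guarded ladle

Let $\hat\Sigma=n^{-1}\sum_m X_mX_m^{\mathsf T}$. Let $\hat\lambda_i$ and $\hat B_k$ be the eigenvalues and leading eigenvectors of $\hat\Sigma-I_p$. Draw $n$ ordinary bootstrap samples, giving $\Sigma_b^*$ and $B_{k,b}^*$ for $b=1,\dots,n$. Eigenvectors of tied sample eigenvalues are chosen uniformly at random. Write $L=\log n$, and define the following for $0\le k\le r$.

- **Plain ladle.** The estimator $\hat d$ is the smallest minimizer of
$$g_n^0(k)=\hat\lambda_{k+1}+f_n^0(k),\qquad f_n^0(k)=n^{-1}\sum_{b=1}^nD(\hat B_k,B_{k,b}^*).$$
This is Luo and Li's criterion without the division of each term by its total.

- **Crowding index.** Put $\theta_0=0$ and, for $k\ge1$,
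$$s_k=\min_{i\le k<j\le\min(p,2r)}\frac{\lambda_i-\lambda_j}{j-i},\qquad \eta=\Big(\frac{L+p/r}{n}\Big)^{1/2},\qquad\theta_k=\frac{\eta}{s_k}.$$
Define $\hat s_k$ and $\hat\theta_k$ in the same way from the $\hat\lambda_i$.

- **Guarded ladle.** The estimator $\tilde d$ is the smallest minimizer of $g_n^0(k)+\hat\theta_k^{5/2}$.

Each rule reports the matrix $\hat B_k$ at its chosen order. We compare both with the *oracle ladle*

$$\gamma(k)=\lambda_{k+1}+A_k/2,\qquad\gamma_*=\min_{0\le k<p}\gamma(k).$$

## 5 Minimax theory of the ladle plot

We use the following notation.

- $\epsilon=\{(rp+r^2\log r)/n\}^{1/3}$.
- $R_0(M)$ is the minimax risk over the matrices with the same eigenvalues as $M$. It is the best risk attainable when the spectrum is known.
- $c$ and $C$ are positive absolute constants that may change from line to line.
- In limits, $p$, $r$ and $M$ may all depend on $n$.

**Theorem 1** *For all $n\ge1$ and $1\le r<p$,*
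$$c\min(1,\epsilon)\le R(n,p,r)\le C\min(1,\epsilon).$$
*If $\epsilon\to0$ and $p=o(r\log r)$, then $R(n,p,r)\sim\{9r^2\log r/(8n)\}^{1/3}$.*

The loss is bounded, so Theorem 1 has a consequence that does not depend on how its two terms are weighted:

> **Some procedure makes both $\lambda_{\hat k+1}$ and $D(\hat B,B_{\hat k})$ tend to zero in probability, uniformly over $\mathcal M(p,p-1)$, if and only if $p^2\log p=o(n)$.**

In contrast, $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le8p^2/n$. So when $p^2\ll n\le p^2\log p$, the whole matrix is uniformly estimable in Frobenius norm, and yet no procedure meets the two requirements.

**Theorem 2** *Suppose $\epsilon\to0$ and $p\le n/\log^2n$. The maximum risk of the guarded ladle over $\mathcal M(p,r)$ is $O(\epsilon)$. If also $p=o(r\log r)$, it is $\{1+o(1)\}R(n,p,r)$.*

When $\epsilon\to0$, the condition $p\le n/\log^2 n$ holds automatically for large $n$ if $r=p-1$ or $p=o(r\log r)$. In moderate dimension, the plain ladle is optimal spectrum by spectrum, up to $o(\epsilon)$.

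**Theorem 3** *Suppose $n\to\infty$ and $p\le n^{1/12}$. Uniformly over $M\in\mathcal M(p,r)$,*
$$\mathbb E\,\ell(\hat d,\hat B_{\hat d})=\gamma_*+o(\epsilon),\qquad R_0(M)=\gamma_*+o(\epsilon).$$
*In particular, the maximum risk of the plain ladle is $\{1+o(1)\}R(n,p,r)$.*

Theorem 3 includes fixed $p$, where the minimax rate is $n^{-1/3}$. We do not claim that the exponent $1/12$ is best possible. The lower bounds apply to Luo and Li's rescaled criterion, but we prove no upper bound for that version.

## 6 Proof of the lower bounds

Fix the eigenvalues and let $M=U\operatorname{diag}(\lambda)U^{\mathsf T}$, with $U=(u_1,\dots,u_p)$ Haar distributed. Let $\mathbb E'$ denote expectation given the sample and any independent randomization. Put $E=U^{\mathsf T}(\hat\Sigma-\Sigma)U$ and

$$Q_k(E)=\sum_{i\le k<j}\frac{E_{ij}^2}{(\lambda_i-\lambda_j)^2},\qquad\xi=\mathbb E'\max_l|E_{ll}|.$$

For $p\le n$, chi-square tail bounds give

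$$\mathbb E\xi\le C(\log p/n)^{1/2}.\tag{1}$$

The next lemma is conditional on the data, so it applies to an order selected from the data.

**Lemma 1** *Let $k\ge1$, $\lambda_k>\lambda_{k+1}$ and $\kappa_k=1+2\xi/(\lambda_k-\lambda_{k+1})$. For every $p\times k$ orthonormal $B$ determined by the conditioning variables,*
$$\mathbb E'Q_k(E)\le\kappa_kA_k,\qquad\mathbb E'D(B,B_k)\ge\frac{A_k/2}{\kappa_k+4A_k}.$$

*Proof.* With respect to Haar measure, the posterior density of $U$ is proportional to $\exp\{-\frac n2\sum_lu_l^{\mathsf T}\hat\Sigma u_l/\mu_l\}$. For $i\le k<j$, let $\partial_{ij}$ be the derivative at $t=0$ along
$$(u_i,u_j)\mapsto(u_i\cos t+u_j\sin t,\ -u_i\sin t+u_j\cos t).$$
Put $T_{ij}=E_{ij}/(\lambda_i-\lambda_j)$. The derivative of the log density is $T_{ij}/a_{ij}$. By invariance of Haar measure, every smooth $\phi(U)$ satisfies

$$\mathbb E'(T_{ij}\phi)=-a_{ij}\,\mathbb E'(\partial_{ij}\phi).\tag{2}$$

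We have $-\partial_{ij}T_{ij}=1+(E_{ii}-E_{jj})/(\lambda_i-\lambda_j)$. Taking $\phi=T_{ij}$ and summing proves the first claim.

Let $F=\det(B^{\mathsf T}B_k)$, and let $F_{ij}$ be the same determinant with $u_i$ replaced by $u_j$. Then $\partial_{ij}F=F_{ij}$ and $\partial_{ij}F_{ij}=-F$. The Cauchy–Binet formula gives $F^2+\sum F_{ij}^2\le1$. Put $v=\mathbb E'(1-F^2)$. By (2) with $\phi=FF_{ij}$, and the Cauchy–Schwarz inequality,

$$A_k(1-2v)\le\sum a_{ij}\mathbb E'(F^2-F_{ij}^2)=\mathbb E'\Big(F\sum T_{ij}F_{ij}\Big)\le(v\kappa_kA_k)^{1/2}.$$

If $v\le1/2$, squaring gives $v\kappa_k\ge A_k(1-4v)$. This inequality is trivial if $v>1/2$. Hence $v\ge A_k/(\kappa_k+4A_k)$. Finally, $1-|F|\ge(1-F^2)/2$. ∎

**Proposition 1** *Let $p\le n$ and $M\ne0$, and let $\Delta$ be the smallest positive gap between eigenvalues of $M$. Then*
$$R_0(M)\ge\frac{\gamma_*}{1+8\gamma_*+C(\log p)^{1/2}\min\{n^{-1/2}\Delta^{-1},\ \gamma_*^{1/2}\}}.$$

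*Proof.* At an untied $k\ge1$, we have $(\lambda_k-\lambda_{k+1})^{-2}\le nA_k\le2n\gamma(k)$. By Lemma 1, the posterior loss of any decision $(k,B)$ is at least $\Psi(\gamma(k))$, where
$$\Psi(x)=x\big/\big[1+8x+2\xi\min\{\Delta^{-1},(2nx)^{1/2}\}\big].$$
The same bound holds at $k=0$. The function $\Psi$ is increasing and less than $1$, and a tied $k$ costs at least $1$. So every decision has posterior loss at least $\Psi(\gamma_*)$. This is convex in $\xi$, and the result follows from Jensen's inequality and (1). ∎

**Proof of the lower bounds in Theorem 1.** Since $R$ is nonincreasing in $n$, it suffices to treat $\epsilon\le1/2$. Then $p\le n$. We use two spectra.

- **A graded spectrum.** Suppose $p\le r\log r$ and $r$ exceeds a large absolute constant. Put $m=\lfloor r/\log r\rfloor$, $N=r-m$ and $\tau^3=9N^2\log m/(8n)$. Define
$$\lambda_{k+1}=\tau\{1-(k/N)^{2/3}\}_+,\qquad0\le k<p.$$
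Let $m<k\le N$. Every gap $\lambda_l-\lambda_{l+1}$ with $l>k-m$ is at most $\frac23\tau N^{-2/3}(k-m)^{-1/3}$. For each $t\le m$, there are $t$ pairs $i\le k<j$ with $j-i=t$. Therefore
$$\frac{A_k}2\ge\frac{9N^{4/3}(k-m)^{2/3}}{8n\tau^2}\sum_{t=1}^m\frac1t\ge\tau\Big(\frac{k-m}N\Big)^{2/3}.$$
By subadditivity of $x^{2/3}$, we get $\gamma(k)\ge\tau\{1-(m/N)^{2/3}\}$. For $k\le m$, the term $\lambda_{k+1}$ alone gives this bound. Every $k>N$ is tied.

  Moreover, $\Delta\ge2\tau/(3N)$, so $\log p/(n\Delta^2)\le C\tau$. Proposition 1 gives
$$R\ge\tau\{1-(m/N)^{2/3}\}\big/(1+C\tau^{1/2}).$$
This is at least $c\epsilon$. When $\epsilon\to0$ and $p=o(r\log r)$, necessarily $r\to\infty$, and the bound is asymptotic to $\{9r^2\log r/(8n)\}^{1/3}$.

- **A two-level spectrum.** In the remaining cases, $\epsilon^3\le Crp/n$. Let $N=\min(r,\lfloor p/2\rfloor)$. Take $N$ eigenvalues equal to $\tau=\{N(p-N)/(2n)\}^{1/3}$ and the rest equal to zero. Then $\gamma_*=\Delta=\tau\ge c\epsilon$ and $\log p/(n\Delta^2)\le C\tau$. Proposition 1 again gives $R\ge c\epsilon$. ∎

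## 7 Every spectrum has a good cut

We now show that no arrangement of clusters is worse than these examples. We use two classical facts. Let $\nu$ be a sum of at most $N$ unit point masses on the line, and let $t>0$.

- **Riesz (1932).** The set of $z$ such that $\nu[z-h,z]>th$ for some $h>0$ has length at most $N/t$. The same holds for the intervals $[z,z+h]$.
- **Boole's identity** (see Loomis, 1946). The set of $z$ such that $\int(\lambda-z)^{-1}\nu(d\lambda)>t$ has length $\nu(\mathbb R)/t\le N/t$.

**Lemma 2** *Let $0<\delta<1$ and $0<N\le r$. Suppose $J=(x-w,x)\subset(0,1)$ contains at most $N$ eigenvalues of $M\in\mathcal M(p,r)$. Put $\rho=N/\{(1-\delta)w\}$. Then some $k\le r$ satisfies*
$$\lambda_{k+1}\le x,\qquad nA_k\le(1+x)^2\rho^2\log r+C_\delta\,rp/w^2,\qquad\theta_k\le C_\delta\,\eta r/w.$$

*Proof.* Let $\nu$ count the eigenvalues in $J$, and put $\rho'=5N/(\delta w)$. Choose $z\in J$, at distance at least $\delta w/5$ from both endpoints, such that for all $h>0$
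$$\nu[z-h,z]\le\rho h,\qquad\nu[z,z+h]\le\rho'h,\qquad\int\frac{\nu(d\lambda)}{\lambda-z}\le\rho'.$$
This is possible because the excluded points have total length at most $(1-\delta)w+4\delta w/5<w$. The point $z$ is not an eigenvalue. Let $k$ be the number of eigenvalues above $z$. Then $k\le r$ and $\lambda_{k+1}\le x$. If $k=0$, we are done.

Within $J$, the $t$th eigenvalue below $z$ is at distance at least $t/\rho$ from $z$. The $t$th eigenvalue above $z$ is at distance at least $t/\rho'$. Summing only over eigenvalues in $J$, we obtain

$$\begin{aligned}\sum_{i\le k<j}\frac1{(\lambda_i-\lambda_j)^2}&\le\sum_{i\le k}\sum_{t\ge1}\frac1{(\lambda_i-z+t/\rho)^2}\le\sum_{i\le k}\frac\rho{\lambda_i-z}\\&\le\rho\rho'+\sum_{j>k}\frac\rho{z-\lambda_j}\le\rho\rho'+\rho^2(1+\log r).\end{aligned}$$

These pairs have $\mu_i\mu_j\le(1+x)^2$. There are at most $rp$ other pairs, and each has $\lambda_i-\lambda_j\ge\delta w/5$ and $\mu_i\mu_j\le4$. This proves the bound on $A_k$.

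The same distance bounds show that, for $t\le2r$, the $t$th eigenvalue on either side of $z$ is at distance at least $tw/(C_\delta r)$ from $z$, whether or not it lies in $J$. Hence $s_k\ge w/(C_\delta r)$. ∎

Since $n\le2\epsilon^{-3}r^2p$, we have $L\le3\log(1/\epsilon)+3\log r+p/r$. So, for $\epsilon\le1/2$,

$$\eta^2r^2=(r^2L+rp)/n\le C\epsilon^3\log(1/\epsilon).\tag{3}$$

**Proposition 2** *Let $\epsilon\le1/2$ and $M\in\mathcal M(p,r)$.*

*(a) Some $k_0\le r$ has $\gamma(k_0)\le C\epsilon$ and $\theta_{k_0}\le C\eta r/\epsilon$.*

*(b) Suppose $\epsilon\to0$ and $p=o(r\log r)$, and put $\tau^3=9r^2\log r/(8n)$. For each fixed integer $K\ge2$, some $k_0\le r$ has $\theta_{k_0}\le C_K\eta r/\epsilon$ and, uniformly in $M$,*
$$\gamma(k_0)\le\{(1-1/K)^{-2}+1/K+o(1)\}\,\tau.$$

*Proof.* For (a), apply Lemma 2 with $J=(0,\epsilon)$, $N=r$ and $\delta=1/2$.

For (b), divide $(0,\tau)$ into $K$ open intervals of length $w=\tau/K$, numbered from the top. The numbers
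$$N_t=r\{(t/K)^{3/2}-((t-1)/K)^{3/2}\},\qquad t=1,\dots,K,$$
sum to $r$. So, for some $t$, the $t$th interval contains at most $N_t$ eigenvalues. Also $N_t/w\le\{3r/(2\tau)\}(t/K)^{1/2}$. Lemma 2 with $\delta=1/K$ gives
$$\gamma(k_0)\le\tau\Big(1-\frac{t-1}K\Big)+\frac{(1+\tau)^2}{(1-1/K)^2}\,\frac{\tau t}K+C_K\frac{rp}{n\tau^2}.$$
The last term is $o(\tau)$. ∎

## 8 Proof of the upper bounds

We work in an eigenbasis of $M$ and assume $p\le n$. Call a symmetric matrix $E$ *tame* if, for every set $I$ of consecutive indices, its principal submatrix satisfies
$$\|E_{II}\|\le C_0\{(|I|+L)/n\}^{1/2}.$$
Here $\|\cdot\|$ is the operator norm and $C_0$ is a large absolute constant.

Put $Z_b=n^{1/2}(\Sigma_b^*-\hat\Sigma)$, and let $x_i$ be the coordinates of $X_1$. Let $\mathcal G$ be the event that $\hat\Sigma-\Sigma$ and all the $\Sigma_b^*-\Sigma$ are tame, and that

$$\max_{i,j,l,m}\Big|n^{-1}\sum_bZ_{b,ij}Z_{b,lm}-\operatorname{cov}(x_ix_j,x_lx_m)\Big|\le n^{-1/3}.\tag{4}$$

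**Lemma 3** *The matrix $\hat\Sigma-\Sigma$ is tame with probability at least $1-C/n$. If $p\le n/L^2$, then $\mathrm{pr}(\mathcal G)\ge1-C/n$.*

*Proof.* Write $E=\Sigma_b^*-\Sigma=n^{-1}\sum_m\omega_m(X_mX_m^{\mathsf T}-\Sigma)$, with multinomial counts $\omega_m$. For independent Poisson(1) counts, the bounds
$$\textstyle\sum_m\omega_m^2\le3n,\qquad\max_m\omega_m\le L$$
fail with probability $O(n^{-3})$, by a sixth moment bound and an exponential moment bound. Conditioning on $\sum\omega_m=n$ gives the multinomial law and multiplies this probability by $O(n^{1/2})$.

Given such counts and a unit vector $v$, Bernstein's inequality shows that
$$|v^{\mathsf T}Ev|\le C\{(t/n)^{1/2}+Lt/n\}$$
with probability at least $1-2e^{-t}$. Take $t=3|I|+5L$. Then $L^2t\le Cn$, so the second term is absorbed by the first. A union bound over a $1/4$-net of size at most $9^{|I|}$, over $I$ and over $b$ proves tameness. For $\hat\Sigma$, all counts equal one, the factor $L$ is absent, and $p\le n$ suffices.

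By the Marcinkiewicz–Zygmund inequality, applied given the sample, every fixed moment of $Z_{b,ij}$ is bounded. By the same inequality, the average in (4) is within $Cn^{-1/2}$ of its conditional mean in the norm $(\mathbb E|\cdot|^{30})^{1/30}$. That mean is the empirical covariance of the two products, which is within $Cn^{-1/2}$ of the true covariance in the same norm. By Markov's inequality, each of the $p^4$ bounds in (4) fails with probability $O(n^{-5})$. ∎

Let $P$ and $P'$ be the projectors onto two subspaces of equal dimension, with principal angles $\varphi_i$. Put $u=\frac12\|P-P'\|_F^2=\sum\sin^2\varphi_i$. Since $(1-D)^2=\prod\cos^2\varphi_i$ lies between $1-u$ and $e^{-u}$,

$$D=u/2+O(u^2),\qquad D\ge c\min(1,u).\tag{5}$$

**Lemma 4** *There is an absolute constant $c_0>0$ such that the following hold for $1\le k\le r$ and tame $E,E'$.*

*(a) If $\theta_k\le c_0$, then $Q_k(E)\le C\theta_k^2$, and the leading $k$-dimensional eigenspaces of $\Sigma+E$ and $\Sigma+E'$ have discrepancy*
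$$D=\tfrac12Q_k(E-E')+O(\theta_k^3).$$

*(b) Let $\hat\Sigma=\Sigma+E$. If $\theta_k\le c_0$, then $\hat\theta_k\le2\theta_k$. If $\hat\theta_k\le c_0$, then $\theta_k\le5\hat\theta_k$.*

*Proof.* **Step 1: a weighted bound.** Put $\psi(l)=\min(l,2r)$. For $h\ge1$, let $W_h=\operatorname{diag}\{h+|\psi(l)-k|\}$. For $a\ge0$, let $S_a$ be the set of indices whose weight lies in $[2^ah,2^{a+1}h)$, and put $I_a=S_0\cup\dots\cup S_a$.

Each $I_a$ consists of consecutive indices, and at most $CL$ of the $S_a$ are nonempty. We have $|I_a|\le2^{a+2}h$ when $2^{a+1}h\le r$, and $|I_a|\le p$ always. Hence

$$\sum_{a:S_a\ne\emptyset}\frac{\|E_{I_aI_a}\|^2}{2^ah}\le\frac{C(L+p/r)}n=C\eta^2.\tag{6}$$

The squared norm of a block matrix is at most the sum of the squared norms of its blocks. Bounding $\|E_{S_aS_{a'}}\|$ by $\|E_{I_aI_a}\|$ for $a'\le a$, we obtain from (6)

$$\|W_h^{-1/2}EW_h^{-1/2}\|\le C_1\eta h^{-1/2}\tag{7}$$

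with an absolute constant $C_1\ge1$. Set $c_0=1/(16C_1)$.

**Step 2: proof of (a).** Let $z=(\mu_k+\mu_{k+1})/2$. The definition of $s_k$ gives

$$|\Sigma-zI|\succeq s_kW_1/4.\tag{8}$$

Take $h=1$ in Step 1. A pair $i\le k<j$ with a member in $S_a$ has $\lambda_i-\lambda_j\ge2^as_k/4$. The set $I_a$ contains at most $2^{a+1}$ indices $i\le k$. So the sum of $E_{ij}^2$ over pairs $i\le k<j$ in $I_a$ is at most $2^{a+1}\|E_{I_aI_a}\|^2$. Assign each pair to the larger of its two shell indices. Then (6) gives $Q_k(E)\le C\theta_k^2$.

For real $y$, put $\zeta=z+\mathrm iy$, $G=(\Sigma-\zeta I)^{-1}$ and $h=1+|y|/s_k$. By (8), $|G|\preceq8s_k^{-1}W_h^{-1}$. By (7),
$$\big\||G|^{1/2}E|G|^{1/2}\big\|\le8C_1\theta_kh^{-1/2}\le1/2.$$
In particular, $\Sigma+tE-zI$ is invertible for $0\le t\le1$, so exactly $k$ eigenvalues of $\Sigma+E$ exceed $z$. The Neumann series gives
$$(\Sigma+E-\zeta I)^{-1}=G-GEG+|G|^{1/2}H_y|G|^{1/2},\qquad\|H_y\|\le C\theta_k^2/h.$$

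Let $P(E)$ be the leading rank-$k$ projector of $\Sigma+E$. It equals $I/2$ plus the principal value of $(2\pi)^{-1}\int(\Sigma+E-\zeta I)^{-1}dy$. Therefore
$$P(E)-P(0)-T(E)=\frac1{2\pi}\int|G|^{1/2}H_y|G|^{1/2}\,dy.\tag{9}$$
Here $T(E)$ is symmetric, has entries $E_{ij}/(\lambda_i-\lambda_j)$ for $i\le k<j$, and has zero diagonal blocks.

The left side of (9) has rank at most $4r$. Its Frobenius norm therefore equals its norm $\|\cdot\|_{(4r)}$, defined as the root sum of squares of the $4r$ largest singular values. Horn's inequality for singular values of products gives
$$\big\||G|^{1/2}H_y|G|^{1/2}\big\|_{(4r)}\le\|H_y\|\,\|G\|_{(4r)}.$$
Furthermore,
$$\|G\|_{(4r)}^2\le\frac{64}{s_k^2}\Big\{2\sum_{t\ge0}\frac1{(h+t)^2}+\frac{4r}{(h+r)^2}\Big\}\le\frac C{s_k^2h}.$$
So (9) has Frobenius norm at most $C\theta_k^2\int_1^\infty h^{-3/2}dh\le C\theta_k^2$. The same holds for $E'$. Since $\|T(E-E')\|_F^2=2Q_k(E-E')\le C\theta_k^2$, part (a) follows from (5).

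**Step 3: proof of (b).** If $\theta_k\le c_0$, then (7) and (8) give $\pm E\preceq\frac12|\Sigma-zI|$. By monotonicity of eigenvalues, $\hat\lambda_i-\hat\lambda_j\ge(\lambda_i-\lambda_j)/2$ for $i\le k<j$. Thus $\hat\theta_k\le2\theta_k$.

For the converse, let $s=\max(s_k,C_1\eta)$, so that $\pm E\preceq sW_1$. Among the pairs $i\le k<j\le\min(p,2r)$ with $\lambda_i-\lambda_j\le s(j-i)$, choose one with $m=j-i$ largest. By maximality,
$$\lambda_l\ge\lambda_i+s(i-l)\quad(l<i),\qquad\lambda_l\le\lambda_j-s\{\psi(l)-j\}\quad(l>j).$$
The Courant–Fischer formula then gives
$$\hat\lambda_i\le\max_{l\ge i}\{\lambda_l+s(W_1)_{ll}\}\le\lambda_i+s(m+1),$$
$$\hat\lambda_j\ge\min_{l\le j}\{\lambda_l-s(W_1)_{ll}\}\ge\lambda_j-s(m+1).$$
Hence $\hat s_k\le5s$. If $\hat\theta_k\le c_0$, this forces $s=s_k$, and so $\theta_k\le5\hat\theta_k$. ∎

From now on, $\epsilon\to0$ and $M$ runs through an arbitrary sequence in $\mathcal M(p,r)$, which makes the conclusions uniform in $M$. All $O$ and $o$ terms have deterministic bounds. When $\hat\Sigma-\Sigma$ is tame, Weyl's inequality and (3) give

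$$\max_l|\hat\lambda_l-\lambda_l|\le C_0\{(p+L)/n\}^{1/2}=o(\epsilon).\tag{10}$$

**Lemma 5** *Let $p\le n/L^2$, and let $\bar\theta$ be deterministic with $\bar\theta^3=o(\epsilon)$.*

*(a) On $\mathcal G$, uniformly over $k\le r$ with $\theta_k\le\bar\theta$,*
$$g_n^0(k)=\{1+O(n^{-1/3})\}\gamma(k)+o(\epsilon).$$

*(b) Let $\hat k\le r$ be a rule that is invariant under rotation of the data. Suppose that, on $\mathcal G$, we have $\theta_{\hat k}\le\bar\theta$ and $g_n^0(\hat k)\le a$, for a deterministic $a=O(\epsilon)$. Then $\mathbb E\,\ell(\hat k,\hat B_{\hat k})\le a+o(\epsilon)$.*

*Proof.* For $i\ne j$, we have $\operatorname{var}(x_ix_j)=\mu_i\mu_j\ge1$. So (4) gives
$$n^{-1}\sum_bQ_k(\Sigma_b^*-\hat\Sigma)=\{1+O(n^{-1/3})\}A_k.$$
Part (a) follows from Lemma 4(a) and (10).

By (a), there is a deterministic $a'=a+o(\epsilon)$ such that, on $\mathcal G$, the order $\hat k$ lies in the deterministic set $\mathcal K=\{k\le r:\theta_k\le\bar\theta,\ \gamma(k)\le a'\}$. Lemma 4(a), with $E=\hat\Sigma-\Sigma$ and $E'=0$, gives
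$$\ell(\hat k,\hat B_{\hat k})\le2\cdot1_{\mathcal G^c}+\sum_{k\in\mathcal K}1_{\{\hat k=k\}}\{\lambda_{k+1}+Q_k(E)/2\}+o(\epsilon).$$

By invariance, the risk is unchanged if the eigenvectors of $M$ are drawn from Haar measure. The event $\{\hat k=k\}$ is determined by the conditioning variables of Lemma 1. For nonzero $k\in\mathcal K$, we have $\kappa_k\le1+2\xi\bar\theta/\eta$. So the sum has expectation at most $a'(1+2\bar\theta\,\mathbb E\xi/\eta)$, which by (1) is at most $a'(1+C\bar\theta)$. Finally, $\mathrm{pr}(\mathcal G^c)\le C/n=o(\epsilon)$. ∎

**Proof of Theorem 2.** Take $k_0$ from either part of Proposition 2. By (3), $\theta_{k_0}^2=O\{\epsilon\log(1/\epsilon)\}$, so $\theta_{k_0}^{5/2}=o(\epsilon)$. On $\mathcal G$, Lemmas 4(b) and 5(a) give
$$g_n^0(\tilde d)+\hat\theta_{\tilde d}^{5/2}\le g_n^0(k_0)+\hat\theta_{k_0}^{5/2}=\gamma(k_0)+o(\epsilon).$$
By (10), $g_n^0(\tilde d)\ge-o(\epsilon)$. Hence $\hat\theta_{\tilde d}=O(\epsilon^{2/5})$, and Lemma 4(b) gives $\theta_{\tilde d}^3=O(\epsilon^{6/5})$. By Lemma 5(b), the risk is at most $\gamma(k_0)+o(\epsilon)$.

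Proposition 2(a) now gives the rate. Proposition 2(b), with $n\to\infty$ and then $K\to\infty$, gives the constant, which matches the lower bound of Section 6. ∎

**Proof of the upper bounds in Theorem 1.** The sharp bound has just been proved. Since $R\le2$, it remains to show that $R=O(\epsilon)$ along every sequence with $\epsilon\to0$. By Theorem 2, we may assume $p>n/L^2$.

Then $rL\le nL/p\le L^3\le Cp$, so Proposition 2(a) gives $\theta_{k_0}^2\le Crp/(n\epsilon^2)\le C\epsilon$. Choose $\hat k\le r$ to minimize $\hat\lambda_{k+1}+\hat\theta_k^2$. When $\hat\Sigma-\Sigma$ is tame, (10) and Lemma 4(b) give $\lambda_{\hat k+1}+\theta_{\hat k}^2=O(\epsilon)$. By Lemma 4(a), the loss is then $O(\epsilon)$. Lemma 3 completes the proof. ∎

**Proof of Theorem 3.** Here $\epsilon\le C(p^2L/n)^{1/3}$, so $\epsilon p^3L^3\to0$. Suppose an order $1\le k\le r$ satisfies

$$n(\lambda_i-\lambda_j)^2\ge c(j-i)/\epsilon\qquad\text{for all }i\le k<j.\tag{11}$$

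Then $ns_k^2\ge c/(r\epsilon)$. So $\theta_k^2\le C\epsilon pL$, and therefore $\theta_k^3=o(\epsilon)$. At $k=0$, this conclusion is trivial.

Let $k_0$ minimize $\gamma$. By Proposition 2(a), $k_0\le r$ and $A_{k_0}\le 2\gamma_*\le C\epsilon$. At least $j-i$ pairs straddling $k_0$ lie within any window $i\le k_0<j$, so $k_0$ satisfies (11). On $\mathcal G$, Lemma 5(a) and (10) therefore give
$$g_n^0(\hat d)\le\gamma_*+o(\epsilon),\qquad f_n^0(\hat d)\le C\epsilon.$$

We now show that small bootstrap variation forces (11). Work on $\mathcal G$ and fix $i\le k<j$. Let $V$ hold the sample eigenvectors numbered $i,\dots,k$, and let $V'$ hold those numbered $k+1,\dots,j$. Let $m_1\le m_2$ be their numbers of columns, in increasing order. Put
$$H=\Sigma_b^*-(1+\hat\lambda_k)I,\qquad\Gamma=B_{k,b}^*B_{k,b}^{*\mathsf T}-\hat B_k\hat B_k^{\mathsf T}.$$
Since $H$ commutes with the bootstrap projector,
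$$V'^{\mathsf T}(\Sigma_b^*-\hat\Sigma)V=V'^{\mathsf T}(\Gamma H-H\Gamma)V.$$
By tameness,
$$\|HV\|+\|HV'\|\le\beta:=\lambda_i-\lambda_j+6C_0\{(p+L)/n\}^{1/2}.$$
Thus $y_b=\|V'^{\mathsf T}Z_bV\|_F^2/(n\beta^2)$ is at most $\|\Gamma\|_F^2$. It is also at most $m_1$, because $\|Z_b\|^2\le n\beta^2$. By (5), $D(\hat B_k,B_{k,b}^*)\ge cy_b/m_1$.

For all unit vectors $v,v'$ and large $n$, (4) gives
$$n^{-1}\sum_b(v'^{\mathsf T}Z_bv)^2\ge\operatorname{var}(v^{\mathsf T}X_1\,v'^{\mathsf T}X_1)-p^2n^{-1/3}\ge1/2.$$
Averaging over $b$, we obtain
$$f_n^0(k)\ge\frac{c\,m_2}{n\beta^2}\ge\frac{c\,(j-i)}{n(\lambda_i-\lambda_j)^2+p+L}.$$
Since $f_n^0(\hat d)\le C\epsilon$ and $\epsilon(p+L)\to0$, the order $\hat d$ satisfies (11) on $\mathcal G$. Lemma 5(b) now bounds its risk by $\gamma_*+o(\epsilon)$.

By invariance, this risk is at least $R_0(M)$. Since $\gamma_*\le C\epsilon$ and $\epsilon\log p\to0$, Proposition 1 gives $R_0(M)\ge\gamma_*-o(\epsilon)$; the case $M=0$ is trivial. The last assertion follows from $R_0(M)\le R$ and $R\ge c\epsilon$. ∎
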